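# Exact Solution of Well-Conditioned Absolute Value Equations in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ under the sole assumption that it has exactly one solution for every $b$. Let $\kappa_*=1+\max_D\|(A-D)^{-1}\|$, where $D$ ranges over the diagonal matrices with entries in $[-1,1]$, and let $\omega\in(2,3]$ be an admissible exponent for matrix multiplication. We give a randomized algorithm that returns the exact solution after an expected number
$$O\big(\kappa_*^2n^\omega+\kappa_*^{12}n^2\log^9(\kappa_*n)\big)$$
of operations, in a model with exact real arithmetic and normal random numbers. The bound does not depend on $b$, and $\kappa_*$ need not be known. If the singular values of $A$ exceed one, then $\kappa_*\le 1/(1-\|A^{-1}\|)$. For bounded $\kappa_*$ the total cost is $O(n^\omega)$, which is the best known order for a single dense Newton step.

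***Keywords***: *Absolute value equation, finite termination, singular value, condition number, random sketch, matrix multiplication*

## 1. Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$ with $n\ge2$, the absolute value equation (AVE) asks for a vector $x$ with
$$Ax-|x|=b. \tag{1}$$
Mangasarian and Meyer (2006) related (1) to the linear complementarity problem (LCP) and proved unique solvability when $\|A^{-1}\|<1$.

Under this hypothesis, Yong (2016, Theorem 5.2) states that a smoothing Newton method with an arctangent smoothing function converges at least linearly. Caccetta, Qu and Zhou (2011) obtained quadratic convergence with another smoothing function. Zhang and Wei (2009) obtained finite termination whenever the interval matrix $[A-I,A+I]$ is regular. None of these theorems bounds the work needed to reach the solution independently of $b$. The obstacle is that the components of the solution may lie on $n$ widely separated scales, so that a very accurate approximation can still have many wrong signs.

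Such bounds are known under stronger assumptions. For $\|A^{-1}\|_\infty<1/2$, signed Gaussian elimination takes $O(n^3)$ operations and the generalized Newton method takes at most $n+1$ steps; see Radons (2016) and Radons and Rump (2022). Chen and Xia (2026) recently treated $\|A^{-1}\|_\infty\le r$ for every fixed $r<1$, using $O(n)$ sign flips and $O(n^3)$ operations. They also showed that the algorithm of Rohn (2009) can need exponentially many flips even when $\|A^{-1}\|_\infty$ is tiny.

Other exact methods address a different regime. The interior point method of Ma, Végh and Vladu (2026) covers all sufficient LCPs, but its bound on the number of linear solves grows with the encoding length and the handicap. The recent strongly polynomial algorithms for linear programming, such as [11], involve no condition number but have high degree. We know of no subcubic bound for solving (1) exactly, even under the hypothesis $\|A^{-1}\|\le1/2$.

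This paper weakens the hypothesis of Yong's theorem and strengthens its conclusion, by means of a different algorithm. The hypothesis becomes unique solvability for every $b$. The conclusion becomes exact solution at an explicit expected cost, which is polynomial in $n$ and the condition number $\kappa_*$, and is $O(n^\omega)$ when $\kappa_*$ is bounded. The algorithm finds the signs of the solution in decreasing order of magnitude and then takes one generalized Newton step.

Several ingredients come from earlier work. Fixing variables after an approximate solve goes back to Tardos (1986), and fixing signs by elimination is the approach of Radons (2016). The dyadic schedule of block eliminations follows Bunch and Hopcroft (1974) and the online inversion of Storjohann and Yang (2015). Duersch and Gu (2017) select pivots from a random sketch, and Needell and Tropp (2009) enlarge a support by the largest entries of a residual proxy. Lemma 2.2 adapts the merit function argument of Facchinei and Soares (1997) and the gradient inequality of Polyak (1963). Our contribution is a hierarchy of sketches that identifies the next signs while the eliminated variables cancel exactly. The sketching error is therefore always relative to the part of the solution that is still unknown.

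Section 2 collects preliminary results. Section 3 defines the sketched function and establishes its properties. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 derives some consequences, and Section 7 concludes.

Our notation is as follows. Norms without a subscript are Euclidean or spectral, $e_j$ is the $j$th unit vector, and $e$ is the vector of ones. The set of diagonal matrices with entries in $[-1,1]$ is $\mathcal D$. For an index set $U$, the vector $x_U$ is $x$ with its components outside $U$ set to zero, or the corresponding subvector when the context requires it. For a matrix, $M_U$ consists of the columns in $U$, and $M_{UU}$ is the principal submatrix.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the drawing of a normal random number with prescribed variance. We fix $\omega\in(2,3]$ such that $h\times h$ matrices can be multiplied in $O(h^\omega)$ operations. Implied constants depend only on the multiplication algorithm.

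## 2. Preliminaries

We use three published results.

**Proposition 2.1** (Wu and Li, 2018). The AVE (1) has exactly one solution for every $b$ if and only if $A-D$ is nonsingular for every $D\in\mathcal D$.

**Proposition 2.2** (Bunch and Hopcroft, 1974). An $h\times h$ matrix can be inverted, or found to be singular, in $O(h^\omega)$ operations.

**Proposition 2.3** (Davidson and Szarek, 2001, Theorem II.13). Let an $m\times p$ matrix, $p\le m$, have independent $N(0,1/m)$ entries, and let $\tau>0$. With probability at least $1-2\exp(-m\tau^2/2)$, all its singular values are within $\sqrt{p/m}+\tau$ of $1$.

Under the condition of Proposition 2.1, put $C=A^{-1}$ and $d=A^{-1}b$. Then (1) becomes
$$H(x):=x-C|x|-d=0. \tag{2}$$
We work with (2) and allow $C$ to be singular.

**Assumption 2.1** The matrix $I-CD$ is nonsingular for every $D\in\mathcal D$, and (2) has a solution $x^*$.

The solution is unique, because $H(x)-H(y)=(I-CD)(x-y)$ for some $D\in\mathcal D$. Define
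$$\kappa_*=1+\max_{D\in\mathcal D}\|(I-CD)^{-1}C\|.$$
For (1) we have $(I-CD)^{-1}C=(A-D)^{-1}$, so $\kappa_*-1$ is the condition number studied by Zamani and Hladík (2023). The Neumann series gives
$$\kappa_*\le\frac1{1-\|C\|}\qquad\text{if }\|C\|<1. \tag{3}$$
Unless stated otherwise, $\kappa$ is an integer with $\kappa\ge\max\{2,\kappa_*\}$. Since $(I-CD)^{-1}=I+(I-CD)^{-1}CD$, we have $\|(I-CD)^{-1}\|\le\kappa$ for every $D\in\mathcal D$.

**Lemma 2.1** Let $D\in\mathcal D$ and $\rho=(I-CD)p$. Let $U$ be an index set with complement $U^c$.

(i) Both $\|p_U\|$ and $\|\rho_{U^c}\|$ are at most $\kappa(\|\rho_U\|+\|p_{U^c}\|)$.

(ii) If $\|\rho_U\|\le\|\rho\|/(4\kappa)$, then both $\|\rho\|$ and $\|p_U\|$ are at most $2\kappa\|p_{U^c}\|$.

**Proof** Let $D'$ agree with $D$ on $U$ and vanish elsewhere. Then
$$(I-CD')(p-\rho_{U^c})=\rho_U+CDp_{U^c},$$
so $\|p-\rho_{U^c}\|\le\kappa\|\rho_U\|+(\kappa-1)\|p_{U^c}\|$. The parts of $p-\rho_{U^c}$ on $U$ and $U^c$ are $p_U$ and $p_{U^c}-\rho_{U^c}$. This proves (i).

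Under the hypothesis of (ii), part (i) gives
$$\|\rho\|\le(1+\kappa)\|\rho_U\|+\kappa\|p_{U^c}\|\le\tfrac12\|\rho\|+\kappa\|p_{U^c}\|.$$
Hence $\|\rho\|\le2\kappa\|p_{U^c}\|$, and $\|p_U\|\le\frac14\|\rho\|+\kappa\|p_{U^c}\|\le2\kappa\|p_{U^c}\|$. ∎

Subproblems will be solved approximately by gradient steps. Define
$$\psi(u,v)=\begin{cases}\big(uv/(u+v)\big)^2,&u>0,\ v>0,\\ \min(u,0)^2+\min(v,0)^2,&\text{otherwise.}\end{cases}$$

**Lemma 2.2** Let $M',N'$ be square matrices and let $\nu\ge1$. Suppose that the singular values of $M'-N'D$ lie in $[1/\nu,\nu]$ for every $D\in\mathcal D$. Given $g$, put
$$\theta(u,v)=\|(M'-N')u-(M'+N')v-g\|^2+\nu^2\sum_i\psi(u_i,v_i).$$
Start at $(0,0)$, take $t$ gradient steps for $\theta$ with step size $1/(6\nu^2)$, and set $y=u-v$. Then
$$\|M'y-N'|y|-g\|^2\le25\Big(1-\frac1{160\nu^4}\Big)^t\|g\|^2 .$$

**Proof** On the open positive quadrant, $\phi=uv/(u+v)$ is concave and $\nabla\phi=(v^2,u^2)/(u+v)^2$. Thus $1/8\le\|\nabla\phi\|^2\le1$ and $\min(u,v)/2\le\phi\le\min(u,v)$ there. Combining these facts with the formula on the other quadrants, we see that $\psi$ is continuously differentiable, its Hessian is at most $2I$ on each open quadrant, and
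$$\psi_u\psi_v\ge0,\qquad\psi\le2\|\nabla\psi\|^2,\qquad\min(u,v)^2\le4\psi .$$

The matrix $[M'-N',-M'-N']$ has norm at most $\sqrt2\nu$. Therefore $\theta(w+p)\le\theta(w)+\nabla\theta(w)^Tp+3\nu^2\|p\|^2$. With $\Gamma=\|\nabla\theta\|$, one step lowers $\theta$ by at least $\Gamma^2/(12\nu^2)$.

Let $r=(M'-N')u-(M'+N')v-g$. Choose $\tau_i\in[0,1]$ with $\tau_i\psi_u(u_i,v_i)=(1-\tau_i)\psi_v(u_i,v_i)$, and let $D=\mathrm{diag}(2\tau_i-1)$. Then
$$\tau_i\frac{\partial\theta}{\partial u_i}-(1-\tau_i)\frac{\partial\theta}{\partial v_i}=2\big((M'-N'D)^Tr\big)_i ,$$
so $\|r\|\le\nu\Gamma/2$. The gradient of $\sum_i\psi(u_i,v_i)$ consequently has norm at most $\nu^{-2}(\Gamma+2\sqrt2\nu\|r\|)\le(1+\sqrt2)\Gamma$. Hence
$$\theta\le\tfrac14\nu^2\Gamma^2+12\nu^2\Gamma^2\le13\nu^2\Gamma^2,$$
and each step multiplies $\theta$ by at most $1-1/(160\nu^4)$.

Finally, $M'y-N'|y|-g=r+2N'\min(u,v)$ and $\|N'\|\le\nu$. This vector therefore has norm at most $5\sqrt\theta$. Since $\theta(0,0)=\|g\|^2$, the claim follows. ∎

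## 3. Properties of the Sketched Function

Let $L$ be the least integer with $2^L>n$, and let $\epsilon=1/(16\kappa)$. For each *level* $\ell=0,\dots,L$ put
$$a_\ell=L-\ell+1,\qquad\epsilon_\ell=\frac{\epsilon}{2a_\ell},\qquad m_\ell=10^4\epsilon^{-2}a_\ell^4\,2^\ell .$$
Put $q_\ell=\lfloor2^\ell/L\rfloor$ for $\ell<L$, and $q_L=n$. The sequence $q_\ell$ is nondecreasing, and
$$a_\ell2^\ell\ge L+1,\qquad\sum_\ell\epsilon_\ell^2\le\epsilon^2,\qquad\sum_{i\le\ell}m_i=O(m_\ell). \tag{4}$$
The last estimate follows from $a_{\ell-j}\le(1+j)a_\ell$. Let $G_0,\dots,G_L$ be independent matrices, where $G_\ell$ is $m_\ell\times n$ and has independent $N(0,1/m_\ell)$ entries.

**Definition 3.1** A *state* is an ordered list $S$ of distinct indices with signs $s_j=\pm1$ for $j\in S$. Its complement is denoted by $T$. A set is *leading* if it equals $\{j:|x_j^*|>\vartheta\}$ for some $\vartheta\ge0$. A state is *correct* if $s_j=\mathrm{sign}\,x_j^*$ on $S$ and the list is a concatenation of batches such that each batch is in increasing order of index and every union of initial batches is leading.

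For a state, let $D_S$ be the diagonal matrix with entries $s_j$ on $S$ and zero on $T$. Let $N$ be $C$ with its columns in $S$ set to zero. Define
$$M=I-CD_S,\qquad H_S(x)=Mx-N|x|-d.$$
In a correct state, $H_S(x^*)=0$.

Let $R_\ell$ consist of the first $2^\ell\lfloor|S|/2^\ell\rfloor$ members of $S$. Thus $R_L=\emptyset$, $R_0=S$ and $|S\setminus R_\ell|<2^\ell$. For $\ell\geq1$, the block $\Delta_\ell=R_{\ell-1}\setminus R_\ell$ has $0$ or $2^{\ell-1}$ elements.

Starting from $P_L=I$, define $X_\ell=(G_\ell^TG_\ell P_\ell M)_{\Delta_\ell\Delta_\ell}$ and
$$P_{\ell-1}r=P_\ell(r-M\zeta),\qquad\text{where }\zeta=X_\ell^{-1}(G_\ell^TG_\ell P_\ell r)_{\Delta_\ell}. \tag{5}$$
Here $\zeta$ is extended by zeros outside $\Delta_\ell$. If $\Delta_\ell$ is empty, we set $P_{\ell-1}=P_\ell$ and regard $X_\ell$ as nonsingular. So that $P_{\ell-1}$ is always defined, we also set $P_{\ell-1}=P_\ell$ when $X_\ell$ is singular. Note that $P_\ell$ depends on the random matrices only through $G_{\ell+1},\dots,G_L$.

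The *sketched function* of level $\ell$ is
$$\hat H_\ell(x)=G_\ell^TG_\ell P_\ell H_S(x).$$

**Lemma 3.1** Suppose that $X_i$ is nonsingular for all $i>\ell$, and let $r\in R^n$.

(i) $P_\ell Me_j=0$ for $j\in R_\ell$.

(ii) For each $i\ge\ell$ there is a vector $z$ supported on $R_\ell\setminus R_i$ with $P_\ell r=P_i(r-Mz)$.

(iii) $(G_i^TG_iP_\ell r)_{\Delta_i}=0$ for each $i>\ell$.

**Proof** In (5), the vector $r=Me_j$ gives $\zeta=e_j$ if $j\in\Delta_\ell$, and it gives $\zeta=0$ if $P_\ell r=0$. So (i) follows by downward induction. Repeated use of (5) gives (ii). The choice of $\zeta$ in (5) makes $(G_i^TG_iP_{i-1}r')_{\Delta_i}=0$ for every $r'$. By (ii), $P_\ell r$ has the form $P_{i-1}r'$, which proves (iii). ∎

For $J\subset T$, let $\mathcal E(J)$ be the span of $d$, the vectors $Me_j$ with $j\in S$, and the vectors $e_j,Ce_j$ with $j\in J$. Let $\mathcal W_\ell(J)$ be the span of
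$$P_\ell d;\qquad P_\ell Me_j,\ e_j\quad(j\in S\setminus R_\ell);\qquad P_\ell e_j,\ P_\ell Ce_j,\ e_j\quad(j\in J).$$

**Lemma 3.2** With probability at least $1-2^{-100}$, the following holds simultaneously for all correct states, all levels $\ell$, and all $J\subset T$ with $|J|\le q_\ell$:
$$|(G_\ell w)^T(G_\ell w')-w^Tw'|\le\epsilon_\ell\|w\|\|w'\|\qquad\text{for all }w,w'\in\mathcal W_\ell(J). \tag{6}$$

**Proof** Fix $\ell$ and condition on $G_{\ell+1},\dots,G_L$. For a correct state, the space $\mathcal W_\ell(J)$ is then determined by the sets $S,R_\ell,\dots,R_L,J$. Its dimension is at most $5\cdot2^\ell$.

There are at most $n+1\le2^L$ leading sets. Each $R_i$ consists of a leading set together with the first few indices of the next batch. It is thus determined by two leading sets and a cardinality, and has at most $2^{3L}$ possible values. There are at most $2^{2^\ell}$ choices of $J$: for $\ell<L$ use the bound $(n+1)^{q_\ell}$, and for $\ell=L$ use $2^n$. By (4), the number of spaces is at most
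$$2^{4La_\ell+2^\ell}\le\exp(4a_\ell^22^\ell).$$

For one such space, apply Proposition 2.3 with $\tau=\epsilon_\ell/6$ to the product of $G_\ell$ and an orthonormal basis. We have $m_\ell\epsilon_\ell^2=2500a_\ell^22^\ell$. Hence, except with probability $2\exp(-34a_\ell^22^\ell)$, all singular values are within $\epsilon_\ell/3$ of $1$, which implies (6).

By (4) and $L\ge2$, the total failure probability over all spaces and levels is at most $2(L+1)\exp(-30(L+1))<2^{-100}$. ∎

We call the event in Lemma 3.2 the *good event*. It covers all correct states at once, so the state may later be chosen using the random matrices.

**Theorem 3.1** On the good event, every correct state has all $X_\ell$ nonsingular. Moreover, let $J\subset T$ with $|J|\le q_\ell$, let $r\in\mathcal E(J)$, and put $\rho=P_\ell r$. Then

(i) $\|\rho_{R_\ell}\|\le\epsilon\|\rho\|$;

(ii) $\|(G_\ell^TG_\ell\rho-\rho)_{(S\setminus R_\ell)\cup J}\|\le\epsilon_\ell\|\rho\|$;

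(iii) $\frac12\|\rho\|\le\|G_\ell\rho\|\le2\|\rho\|$.

**Proof** We use downward induction on $\ell$, assuming that $X_i$ is nonsingular and (ii) holds at every level $i>\ell$.

By Lemma 3.1(i), $\rho\in\mathcal W_\ell(J)$. Taking $w=\rho$ in (6), and $w'$ supported on $(S\setminus R_\ell)\cup J$, gives (ii). Taking $w=w'=\rho$ gives (iii).

Let $i>\ell$. By Lemma 3.1(ii), $\rho=P_ir'$ for some $r'\in\mathcal E(J)$. Also $|J|\le q_i$ and $\Delta_i\subset S\setminus R_i$. Part (ii) at level $i$ and Lemma 3.1(iii) therefore give $\|\rho_{\Delta_i}\|\le\epsilon_i\|\rho\|$. These blocks partition $R_\ell$, so (i) follows from (4).

Suppose finally that $\ell\ge1$ and $X_\ell\zeta=0$, and put $\rho=P_\ell M\zeta$. Then $(G_\ell^TG_\ell\rho)_{\Delta_\ell}=0$, so (i) and (ii) give $\|\rho_{R_{\ell-1}}\|\le2\epsilon\|\rho\|$. By Lemma 3.1(ii), $\rho=Mp$ with $p$ supported on $R_{\ell-1}$ and $p_{\Delta_\ell}=\zeta$. Lemma 2.1(ii) with $U=R_{\ell-1}$ yields $p=0$. Thus $X_\ell$ is nonsingular. ∎

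The next theorem shows that the sketches measure the unknown part of $x^*$, however small that part is. It also shows that their small principal subproblems are well conditioned. Put
$$\sigma=\|x_T^*\|,\qquad\eta=\|G_0P_0d\|.$$

**Theorem 3.2** On the good event, every correct state has the following properties.

(i) For every $x$ and $\ell$, we have $P_\ell H_S(x)=(I-CD)p$ for some $D\in\mathcal D$ and some $p$ with $p_T=x_T-x_T^*$.

(ii) $\sigma/(2\kappa)\le\eta\le4\kappa\sigma$.

(iii) Let $J\subset T$ with $|J|\le q_\ell$, let $V=(S\setminus R_\ell)\cup J$, and define
$$M'=(G_\ell^TG_\ell P_\ell M)_{VV},\qquad N'=(G_\ell^TG_\ell P_\ell N)_{VV}. \tag{7}$$
Then $M'$ and $N'$ satisfy the hypothesis of Lemma 2.2 with $\nu=4\kappa$.

**Proof** (i) Since $H_S(x^*)=0$, we have $H_S(x)=(I-CD)(x-x^*)$. Here $D$ agrees with $D_S$ on $S$ and consists of secant slopes of the absolute value on $T$. By Lemma 3.1(ii) with $i=L$, applying $P_\ell$ subtracts a vector $Mz=(I-CD)z$ with $z$ supported on $S$. Take $p=x-x^*-z$.

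(ii) Apply (i) with $x=0$ and $\ell=0$, and let $\rho=-P_0d$. Then $\sigma\le\|p\|\le\kappa\|\rho\|$. Theorem 3.1(i) and Lemma 2.1(ii) with $U=S$ give $\|\rho\|\le2\kappa\sigma$. Now use Theorem 3.1(iii).

(iii) Let $D'\in\mathcal D$ and let $y$ be supported on $V$. Put
$$\rho=P_\ell(M-ND')y,\qquad w=(G_\ell^TG_\ell\rho)_V=(M'-N'D')y.$$
As in (i), $\rho=(I-CD)p$, where $p$ is supported on $U=S\cup J$ and $p_V=y$.

Lemma 2.1(i) gives $\|y\|\le\kappa\|\rho_U\|$ and $\|\rho\|\le2\kappa\|\rho_U\|$. By Theorem 3.1,
$$\|\rho_U\|\le\|w\|+2\epsilon\|\rho\|\le\|w\|+\tfrac14\|\rho_U\|.$$
Hence $\|y\|\le2\kappa\|w\|$. In the other direction, Theorem 3.1(i) and Lemma 2.1(ii), applied to the set $R_\ell$, give $\|\rho\|\le2\kappa\|y\|$. So $\|w\|\le2\|\rho\|\le4\kappa\|y\|$. ∎

## 4. Algorithm

Set
$$\nu=4\kappa,\qquad\beta=(16\kappa n)^{-2},\qquad\gamma=\frac{4\kappa^2}{1+4\kappa^2}.$$
Let $K$ and $t$ be the least positive integers with
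$$\gamma^{K-1}\le\beta^4,\qquad1600\Big(1-\frac1{160\nu^4}\Big)^t\le\epsilon^2\beta^2 . \tag{8}$$
Put $k_\ell=\lfloor q_\ell/(K+1)\rfloor$ for $\ell<L$, and $k_L=n$. With $\Lambda=\log(\kappa n)$, we have $K=O(\kappa^2\Lambda)$ and $t=O(\kappa^4\Lambda)$.

The matrices $P_\ell$ are never formed. With $\Omega=[I,C,d]$, level $\ell$ stores only the products $G_iP_\ell\Omega$ for $i\le\ell$. Whenever $R_{\ell-1}$ changes, we compute and store $X_\ell^{-1}$ and rebuild level $\ell-1$ from level $\ell$. By (5), for $i<\ell$,
$$G_iP_{\ell-1}\Omega=G_iP_\ell\Omega-(G_iP_\ell M_{\Delta_\ell})\,X_\ell^{-1}\,\big((G_\ell)_{\Delta_\ell}\big)^T(G_\ell P_\ell\Omega). \tag{9}$$
Each column of $M$ or $N$ is a combination of at most two columns of $\Omega$, so all these factors are available. Norms are compared through their squares.

**Algorithm 4.1** (one run with parameter $\kappa$)

**Step 0.** Draw $G_0,\dots,G_L$, let $S$ be empty, and compute the stored products.

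**Step 1.** Compute $\eta^2=\|G_0P_0d\|^2$. If $\eta=0$, go to Step 5. Otherwise set $\ell:=0$ and $z:=0$.

**Step 2.** Set $J:=\emptyset$ and perform the following round $K$ times.

(a) Let $V=(S\setminus R_\ell)\cup J$. Take the $t$ steps of Lemma 2.2 with the matrices (7) and $g=-\hat H_\ell(z)_V$. Extend the result $y$ by zeros and set $x:=z+y$.

(b) If $\|G_\ell P_\ell H_S(x)\|\le\beta\eta$, accept $x$ and go to Step 4.

(c) Add to $J$ the $k_\ell$ indices $j\in T\setminus J$ with the largest $|\hat H_\ell(x)_j|$. If fewer remain, add them all.

**Step 3.** If $\ell=L$, abandon the run. Otherwise set $\ell:=\ell+1$ and
$$z:=z+X_\ell^{-1}\big(G_\ell^TG_\ell P_\ell(d-Mz)\big)_{\Delta_\ell},$$
and go to Step 2.

**Step 4.** Let $\mu=\|x_T\|_\infty$. Divide $[\mu/4,\mu/2)$ into $n$ equal half-open intervals. Choose one that contains no $|x_j|$ with $j\in T$, and let $\vartheta$ be its midpoint. Append the indices $j\in T$ with $|x_j|>\vartheta$ to $S$ in increasing order, with $s_j=\mathrm{sign}\,x_j$. Rebuild the affected levels from the top down, and go to Step 1.

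**Step 5.** Solve $(I-CD_S)x=d$. If $H(x)=0$, output $x$. Otherwise abandon the run.

A run is also abandoned if $\mu=0$ or if a matrix to be inverted is singular. The empty interval in Step 4 exists because at most $n-1$ of the numbers $|x_j|$, $j\in T$, are smaller than $\mu$. For (1), Step 5 is the generalized Newton step $(A-D_S)x=b$.

One passage from Step 1 through Step 4 is called a *phase*. By (5), whenever Step 2 begins, $z$ is supported on $S\setminus R_\ell$ and
$$P_\ell H_S(z)=-P_0d. \tag{10}$$

To avoid knowing $\kappa_*$, we double the parameter. Put
$$W(\kappa)=\kappa^2n^\omega+\kappa^{12}n^2\log^9(\kappa n),$$
and let $c_0$ be the constant in Lemma 5.3 below.

**Algorithm 4.2** For $\kappa=2,4,8,\dots$, run Algorithm 4.1 with fresh random matrices, abandoning the run after $c_0W(\kappa)$ operations. Stop at the first output.

## 5. Convergence Analysis

In the next three lemmas, Assumption 2.1 holds, $\kappa\ge\max\{2,\kappa_*\}$, and the good event occurs. For a correct state put $\mu_*=\|x_T^*\|_\infty$. By Theorem 3.2(ii), Step 2 is reached only when $\mu_*>0$. The set $J$ in Step 2 always has at most $q_\ell$ elements.

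**Lemma 5.1** If a phase starts in a correct state and accepts a point, then it ends in a correct state. Moreover, $S$ grows and $\mu_*$ is multiplied by at most $2/3$.

**Proof** Let $x$ be accepted and put $\rho=P_\ell H_S(x)$. Since $H_S(x)\in\mathcal E(J)$, Theorems 3.1(iii) and 3.2 give
$$\|x_T-x_T^*\|\le\kappa\|\rho\|\le2\kappa\beta\eta\le8\kappa^2\beta\sigma\le\frac{\mu_*}{32n}.$$
Thus $\frac{63}{64}\mu_*\le\mu\le\frac{65}{64}\mu_*$, and the error is smaller than $\mu/(8n)$.

Every $|x_j|$ with $j\in T$ is at distance at least $\mu/(8n)$ from $\vartheta$. Hence $|x_j|>\vartheta$ if and only if $|x_j^*|>\vartheta$. For these indices, $x_j$ and $x_j^*$ have the same sign, because $\vartheta\ge\mu/4$.

Finally, $\vartheta<\mu/2<\frac23\mu_*$. So the batch is nonempty, the new set $S$ is the leading set $\{j:|x_j^*|>\vartheta\}$, and the new value of $\mu_*$ is at most $\vartheta$. ∎

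The cost of a phase depends only on how many components are close to the current scale. Define
$$J^*=\{j\in T:|x_j^*|>\beta^3\mu_*\},\qquad k^*=|J^*|\ge1.$$

**Lemma 5.2** Suppose that the state is correct, and that $\ell=L$ or $k_\ell\ge4k^*/\epsilon^2$. Then Step 2 at level $\ell$ accepts a point.

**Proof** Suppose that no point is accepted. Let $J_i$ be the set $J$ at the start of round $i=0,\dots,K-1$, and let $J_K$ be its final value. Put
$$\xi_i=\|x^*_{J^*\setminus J_i}\|,\qquad\xi_*=\|x^*_{T\setminus J^*}\|\le\sqrt n\,\beta^3\sigma .$$
Consider round $i$, and write $\rho=P_\ell H_S(x)$ and $\hat\rho=\hat H_\ell(x)$. Since $|J_K\cup J^*|\le q_\ell$, Theorem 3.1 applies with the set $J_K\cup J^*$. Rejection in Step 2(b) gives
$$\|\rho\|>\beta\eta/2. \tag{11}$$

*The solved components.* By (10) and Theorem 3.1, $\|g\|\le2\|P_0d\|\le4\eta$. Because $z$ vanishes on $T$ and the columns of $N$ in $S$ are zero, we have $\hat\rho_V=M'y-N'|y|-g$. Lemma 2.2, Theorem 3.2(iii), (8) and (11) therefore yield
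$$\|\hat\rho_V\|\le\epsilon\beta\eta/2\le\epsilon\|\rho\|.$$

*The missed components.* Let $Q=J^*\setminus J_{i+1}$. If $Q$ is nonempty, then $\ell<L$ and exactly $k_\ell$ indices were added in Step 2(c). By Theorem 3.1(ii), the restriction of $\hat\rho$ to those indices has norm at most $2\|\rho\|$. The indices in $Q$ were not selected, so $|\hat\rho_j|\le2\|\rho\|/\sqrt{k_\ell}$ for $j\in Q$. In all cases,
$$\|\hat\rho_Q\|\le\epsilon\|\rho\|.$$

*Progress.* Let $U=R_\ell\cup V\cup Q$. The last two displays and Theorem 3.1 give
$$\|\rho_U\|\le\|\rho_{R_\ell}\|+\|(\hat\rho-\rho)_{V\cup Q}\|+\|\hat\rho_V\|+\|\hat\rho_Q\|\le4\epsilon\|\rho\|=\frac{\|\rho\|}{4\kappa}.$$
Write $\rho=(I-CD)p$ as in Theorem 3.2(i). On $T\setminus J_i$ we have $p=-x^*$. The set $U^c$ is contained in $T\setminus J_i$ and consists of $J^*\cap(J_{i+1}\setminus J_i)$ and some indices outside $J^*$. Hence
$$\|p_U\|\ge\xi_{i+1},\qquad\|p_{U^c}\|^2\le\xi_i^2-\xi_{i+1}^2+\xi_*^2 .$$
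Lemma 2.1(ii) now gives
$$\xi_{i+1}^2\le\gamma(\xi_i^2+\xi_*^2),\qquad\|\rho\|^2\le4\kappa^2(\xi_i^2+\xi_*^2). \tag{12}$$

The first inequality in (12), together with $\xi_0\le\sigma$ and $\gamma/(1-\gamma)=4\kappa^2$, implies
$$\xi_{K-1}^2+\xi_*^2\le\gamma^{K-1}\sigma^2+5\kappa^2n\beta^6\sigma^2\le2\beta^4\sigma^2 .$$
The second inequality in the last round, together with (11) and Theorem 3.2(ii), implies
$$\xi_{K-1}^2+\xi_*^2>\frac{\beta^2\sigma^2}{64\kappa^4}\ge2^{10}\beta^4\sigma^2 .$$
This is a contradiction. ∎

**Lemma 5.3** There is a constant $c_0$, independent of $n$, $C$, $d$ and $\kappa$, such that Algorithm 4.1 outputs $x^*$ within $c_0W(\kappa)$ operations.

**Proof** The empty state is correct. By Theorem 3.1 and Lemmas 5.1 and 5.2, all later states are correct and Step 5 is reached after at most $n$ phases. At that point $x_T^*=0$ by Theorem 3.2(ii). Thus $D_Sx^*=|x^*|$, and Step 5 returns $x^*$. It remains to count operations.

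*Initialization and the last step.* By (4), the matrices $G_\ell$ have $O(\kappa^2n)$ rows in total. Steps 0 and 5 therefore cost $O(\kappa^2n^\omega)$. Computing $K$ and $t$ costs $O(\kappa^4\Lambda)$.

*Rebuilding.* Let $h=2^{\ell-1}\le n$. The set $R_{\ell-1}$ changes at most $n/h$ times. Evaluate (9) for all $i<\ell$ together, cutting the matrices into $h\times h$ blocks. By (4), this takes $O((m_\ell/h)(n/h))$ block products and one inversion, and the same bound covers forming $X_\ell$. The total cost of rebuilding is of order
$$\sum_{\ell=1}^L\frac nh\cdot\frac{m_\ell}h\cdot\frac nh\,h^\omega=O\Big(\kappa^2n^2\sum_{\ell=1}^La_\ell^4\,2^{\ell(\omega-2)}\Big)=O(\kappa^2n^\omega).$$
The last step uses $\omega>2$ and $2^L\le2n$.

*Finding the signs.* At level $\ell$, a gradient step is computed from the stored factors in $O(nm_\ell)$ operations, without forming the matrices (7). The same bound covers the other vector operations and the sorting in Steps 1 to 4. By (4), a phase that ends at level $\ell$ costs $O(Ktnm_\ell)$, apart from rebuilding.

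By Lemma 5.2, this level satisfies
$$2^\ell=O(k^*\epsilon^{-2}LK)=O(\kappa^4\Lambda^2k^*).$$
So $m_\ell=O(\kappa^6\Lambda^6k^*)$, and the phase costs $O(\kappa^{12}\Lambda^8nk^*)$.

An index $j$ belongs to $J^*$ only while $|x_j^*|\le\mu_*<\beta^{-3}|x_j^*|$. By Lemma 5.1, this happens in $O(\Lambda)$ phases. Hence the values of $k^*$ sum to $O(n\Lambda)$ over the run, and all phases together cost $O(\kappa^{12}\Lambda^9n^2)$. ∎

**Theorem 5.1** Under Assumption 2.1, Algorithm 4.2 stops with probability one and outputs $x^*$. Its expected number of operations is
$$O\big(\kappa_*^2n^\omega+\kappa_*^{12}n^2\log^9(\kappa_*n)\big).$$
In particular, this bound holds for the AVE (1) whenever (1) has exactly one solution for every right-hand side.

**Proof** Every output is verified in Step 5, so it equals $x^*$.

Let $\kappa_0$ be the first parameter in Algorithm 4.2 that is at least $\kappa_*$. Then $\kappa_0\le2\kappa_*$. We have $4W(\kappa)\le W(2\kappa)\le2^{21}W(\kappa)$, so the runs up to $\kappa_0$ cost $O(W(\kappa_*))$ in total.

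By Lemmas 3.2 and 5.3, each run with $\kappa\ge\kappa_0$ fails with probability at most $2^{-100}$, and the runs use independent matrices. Thus the algorithm stops with probability one. The later runs have expected cost
$$O\Big(W(\kappa_0)\sum_{j\ge1}2^{21j-100j}\Big)=O(W(\kappa_*)).$$

For (1), Proposition 2.1 gives Assumption 2.1, and computing $C$ and $d$ costs $O(n^\omega)$. ∎

Combining Theorem 5.1 with (3) gives the result under the hypothesis of Yong (2016).

**Theorem 5.2** Suppose that $\|A^{-1}\|<1$, and let $\delta=1-\|A^{-1}\|$. For every $b$, Algorithm 4.2 finds the exact solution of (1) in an expected number
$$O\big(\delta^{-2}n^\omega+\delta^{-12}n^2\log^9(n/\delta)\big)$$
of operations. For fixed $\delta$ this is $O(n^\omega)$.

**Remark 5.1** A linear or quadratic rate controls the distance to $x^*$, and finite termination shows only that some iterate equals $x^*$. Theorem 5.1 bounds the entire computation, uniformly in $b$. It needs no lower bound on the nonzero components of $x^*$, and zero components are allowed.

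**Remark 5.2** The bound is polynomial in $\kappa_*$, not in $\log\kappa_*$. It therefore does not give a polynomial-time algorithm for all uniquely solvable AVEs, and other methods have better bounds on badly conditioned subclasses. It counts exact arithmetic operations and makes no claim about bit lengths or rounding errors.

## 6. Computational Consequences

We report no numerical tests, since the constants above were chosen for the proofs. Instead we compare the bound with three related problems.

**Problem 1 (linear systems).** Let $Bu=f$ be a linear system in which the singular values of $B$ are at least $3$. Any nonsingular system with a known positive lower bound on its singular values can be scaled to this form. Put
$$A=B+I,\qquad b=f+\|f\|_1Be.$$
Then $\|A^{-1}\|\le1/2$, and the nonnegative vector $B^{-1}f+\|f\|_1e$ solves (1). The reduction takes $O(n^2)$ operations. Thus, for fixed $\delta$, the exponent $\omega$ in Theorem 5.2 cannot be lowered without also solving these dense linear systems faster.

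**Problem 2 (contraction in the maximum norm).** Let $\|C\|_\infty\le r<1$, as in Radons and Rump (2022) and Chen and Xia (2026). Put $r'=(1+r)/2$ and $w=(I-|C|^T/r')^{-1}e$. Then $w>0$ and $|C|^Tw\le r'w$. By the Cauchy–Schwarz inequality,
$$\sum_iw_i(Cx)_i^2\le r\sum_{i,j}w_i|C_{ij}|x_j^2\le rr'\sum_jw_jx_j^2 .$$
Scaling the variables by $\sqrt{w_i}$ turns (2) into an equation of the same form whose matrix has spectral norm at most $r'$. For each fixed $r<1$, the exact solution therefore costs $O(n^\omega)$ expected operations and $n$ square roots. The bound in those papers is $O(n^3)$, achieved deterministically.

**Problem 3 (linear complementarity).** Consider the LCP
$$v=Bu+f,\qquad u,v\ge0,\qquad u^Tv=0,$$
where all principal minors of $B$ are positive. It has a unique solution (Cottle, Pang and Stone, 1992). The substitution $u=|x|+x$, $v=|x|-x$ gives (2) with
$$C=(I+B)^{-1}(I-B),\qquad d=-(I+B)^{-1}f.$$
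For $D\in\mathcal D$ and $\Theta=(I+D)/2$, we have
$$I-CD=2(I+B)^{-1}(I-\Theta+B\Theta).$$
The determinant of the last factor is a convex combination of $1$ and the principal minors of $B$, so it is positive. Theorem 5.1 thus applies, with
$$\kappa_*\le1+\tfrac12(1+\|B\|)\max_{\Theta}\|(I-\Theta+B\Theta)^{-1}\| .$$

If in addition $\|B\|\le1$ and $u^TBu\ge\alpha\|u\|^2$ for all $u$, with $\alpha>0$, then
$$\|(I-B)u\|^2=\|(I+B)u\|^2-4u^TBu\le(1-\alpha)\|(I+B)u\|^2 .$$
So $\|C\|^2\le1-\alpha$, and (3) gives $\kappa_*\le2/\alpha$. For fixed $\alpha$, these LCPs are solved exactly in $O(n^\omega)$ expected operations. They include the optimality conditions of well-conditioned strictly convex quadratic programs with nonnegativity constraints.

## 7. Conclusion

Every AVE that is uniquely solvable for all right-hand sides can be solved exactly, in the real arithmetic model with normal random numbers, at an expected cost that is independent of $b$ and polynomial in $n$ and $\kappa_*$. For bounded $\kappa_*$, and in particular for singular values bounded below by a constant greater than one, the cost is $O(n^\omega)$. It remains open whether the same cost can be reached deterministically, and how far the dependence on $\kappa_*$ can be reduced.
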